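# No Special Covariance Is Needed: Matrix-by-Matrix FDR Bounds for the Benjamini–Hochberg Procedure with Two-Sided Gaussian Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the false discovery rate of the Benjamini–Hochberg procedure for two-sided Gaussian tests when the correlation matrix is given and only the means may be chosen. Dobriban [2026] and Lei [2026a] designed models in which the FDR exceeds the level $q$, in the latter case by a factor of order $\sqrt L$, where $L=\log(1/q)$. We show that the violation needs no designed covariance. Fix $\delta>0$ and let $q$ be sufficiently small. Consider any $m\times m$ correlation matrix with mean squared entry at least $\delta$, off-diagonal entries at most $1-\delta$ in absolute value, and $m\ge q^{-\delta}$. Then some mean vector gives $\mathrm{FDR}\ge(1+\eta)q$, where $\eta>0$ depends only on $\delta$.

We also determine the worst-case FDR, up to constants depending on $\delta$, for every one-factor matrix with absolute loadings in $[\delta,1-\delta]$ and $m\ge q^{-1/\delta^2}$. It has order $q\sqrt L\,Q(1/\sqrt L)$, where $Q$ is the concentration function of the loadings. For such matrices with a limiting loading distribution, a multiplicative FDR bound holds as $m\to\infty$ exactly when that distribution has a bounded density. Lei's order is attained exactly when it has an atom.

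## 1 Introduction

Let $T\sim N_m(\boldsymbol\theta,\Sigma)$, where $\Sigma=(\rho_{ij})$ is a correlation matrix. We test $H_i:\theta_i=0$ using
$$P_i=p(|T_i|),\qquad p(x)=2\overline\Phi(x),$$
where $\overline\Phi$ is the standard normal survival function. The normal density is denoted by $\phi$. At level $q$, the procedure of Benjamini and Hochberg [1995] (BH) computes
$$R=\max\big\{0\le k\le m:\ \#\{i:P_i\le qk/m\}\ge k\big\}$$
and rejects the $R$ hypotheses with $P_i\le qR/m$. Write $\mathcal H_0$ for the set of true nulls and $V$ for the number of them that are rejected. Then
$$\mathrm{FDP}=\frac V{R\vee1},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$
Throughout, $L=\log(1/q)$.

It was long believed that $\mathrm{FDR}\le q$ for all $\boldsymbol\theta$ and $\Sigma$ [Reiner-Benaim, 2007]. Dobriban [2026] refuted this with a one-factor model. Lei [2026a] then showed that the worst FDR over one-factor models has order $q\sqrt L$, and Lei [2026b] found the leading constant. These lower bounds choose the covariance together with the means.

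In an experiment, however, the covariance is fixed by the design or the population, and the means are what is unknown. We therefore study
$$F_q(\Sigma)=\sup_{\boldsymbol\theta\in\mathbb R^m}\mathrm{FDR}_{\boldsymbol\theta,\Sigma}(\mathrm{BH}_q)$$
as a function of the individual matrix $\Sigma$.

Our first result concerns matrices satisfying, for some $\delta\in(0,1)$,
$$\frac1{m^2}\sum_{i,j}\rho_{ij}^2\ge\delta,\tag{A}$$
$$\#\{j:|\rho_{ij}|>1-\delta\}\le q^\delta m\quad\text{for every }i.\tag{B}$$
Condition (A) expresses strong correlation. It holds if the first principal component explains a fraction $\sqrt\delta$ of the variance. Condition (B) says that each statistic has few near-duplicates. It forces $m\ge q^{-\delta}$, and for such $m$ it holds whenever the off-diagonal entries are at most $1-\delta$ in absolute value. Theorem 1 shows that, for $q<q_0(\delta)$,
$$F_q(\Sigma)\ge\{1+\eta(\delta)\}\,q\qquad\text{for every }\Sigma\text{ satisfying (A) and (B)},\tag{1}$$
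with $\eta(\delta)>0$. No factor structure, symmetry or sign pattern is assumed, and neither condition can be dropped.

Our second result identifies when the inflation diverges in one-factor models. Let $\rho_{ij}=a_ia_j$ for $i\ne j$, and define the concentration function of the loadings by
$$Q(h)=\max_b\frac1m\#\{i:|a_i-b|\le h\}.\tag{2}$$
If $\delta\le|a_i|\le1-\delta$, $q<q_0(\delta)$ and $m\ge q^{-1/\delta^2}$, then
$$F_q(\Sigma)\asymp_\delta q\sqrt L\;Q(1/\sqrt L).\tag{3}$$
Thus, for each of these matrices, the order of Lei's upper bound can be improved by the factor $Q(1/\sqrt L)$ and by no more. Evenly spread loadings give $F_q(\Sigma)=O(q)$, so the order in (1) is optimal. The lower bound in (3) extends to arbitrary matrices containing a suitable one-factor block (Theorem 2). The upper bound has a version for any fixed number of factors (Theorem 3).

The closest later work is Wei [2026], which treats suprema over classes of matrices. It proves an $O(qL)$ bound for all $\Sigma$ and extends Lei's constant to any fixed number of factors. It also shows that, over $\Sigma\succeq\lambda I$ with at most $q^{-c}$ signals, the worst FDR has order $q$, $qL^{1/4}$ or $q\sqrt L$ according as $c$ is below, at or above $\lambda/\{(1-\lambda)(4-\lambda)\}$. So it is already known that signals with independent noise can produce the order $q\sqrt L$, and that this takes polynomially many hypotheses. Sun [2026] expands the limiting FDR in factor models with weak loadings and finds a positive term when the factor moves the signals coherently. Ghosh and Sarkar [2026] give covariance-dependent bounds, and Shang and Guo [2026] give bounds under decaying correlations. To our knowledge, neither (1) nor the formula (3) was previously known.

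We use the notation
$$u=\sqrt{2L},\quad u_q=p^{-1}(q),\quad N(c)=\#\{j:|T_j|\ge c\},\quad M(c)=\frac{m\,p(c)}q.$$
Here $M(c)$ is the number of exceedances that BH needs in order to reject at cutoff $c$.

## 2 Lower bound for strongly correlated matrices

### 2.1 Construction

Fix $\delta\in(0,1)$. In this section, limits are taken as $q\downarrow0$, uniformly over all $m$ and $\Sigma$ satisfying (A) and (B). Put
$$s=\frac{\delta^2}8,\qquad\alpha=\frac{s^2}{200},\qquad\beta=\frac{\alpha s^2}8,\qquad k=\lceil mq^\alpha\rceil,\qquad k_0=\lceil mq^{\alpha+\beta}\rceil.$$
Since $m\ge q^{-\delta}$ and $\alpha+\beta<\delta$, we have $k\sim mq^\alpha$ and $k_0\sim mq^{\alpha+\beta}$.

Changing the signs of some coordinates of $T$ preserves $F_q(\Sigma)$, (A) and (B). After such a change, Lemma 3 below supplies a set $S$ of $k$ indices such that a fixed fraction of all coordinates are positively correlated with nearly every member of $S$. Let $S_0$ be any $k_0$ other indices. For
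$$\mu\in[\mu_-,\mu_+],\qquad\mu_-=(1+s/2)u,\quad\mu_+=3u,$$
define
$$\theta_j(\mu)=\begin{cases}\mu,&j\in S,\\3u,&j\in S_0,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

The signals are strong enough that nearly all are ordinarily rejected. An extreme null can therefore remove signal rejections but can hardly add any. The set $S_0$ keeps the rejection count large enough that the other nulls have negligible influence. We will bound the FDR averaged over $\mu$, which avoids having to locate the BH cutoff.

### 2.2 Proof of the lower bound

The first two lemmas collect standard facts.

**Lemma 1.** *For $x,h\ge0$,*
$$\frac{e^{-x^2/2}}{2(x+2)}\le p(x)\le\frac{e^{-x^2/2}}{1\vee x},\qquad e^{-h(x+h+2)}\le\frac{p(x+h)}{p(x)}\le e^{-hx}.\tag{5}$$
*In particular, $p^{-1}(q^{\gamma+o(1)})\sim\sqrt\gamma\,u$ for fixed $\gamma>0$, and $u_q\sim u$.*

*Proof.* The hazard $\phi/\overline\Phi=-(\log p)'$ is increasing and lies between $x$ and $x+1/x$ for $x>0$, and $p(x)\le e^{-x^2/2}$ [Lei, 2026a, Lemma 1]. Hence the hazard lies between $x$ and $x+2$ on $[0,\infty)$. This gives the first pair of bounds, and integration gives the second. □

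**Lemma 2.** *(i) If $N(c)\ge M(c)$, then $R\ge M(c)$ and BH rejects every $i$ with $|T_i|\ge c$.*

*(ii) If $c_*\ge u_q$ and $N(c)<M(c)$ for all $c\in[u_q,c_*]$, then $R<M(c_*)$.*

*Proof.* In (i), $p(c)\le qN(c)/m$, so $R\ge N(c)$ and $qR/m\ge p(c)$. In (ii), suppose $R\ge1$. The cutoff $c=p^{-1}(qR/m)\ge u_q$ satisfies $N(c)=R=M(c)$, so $c>c_*$. □

To move the cutoff by a fixed multiple of $u$, a null must remove all but a polynomially small fraction of the signals. The next lemma shows that (A) alone provides a signal set for which this is possible. Its proof concentrates a measure by exponential tilting, a familiar device in high-dimensional probability; see, for example, Eldan [2018].

**Lemma 3.** *Assume (A), and let $k$ be any integer with $1\le k<4sm$. After changing the signs of some coordinates, there are sets $S,I\subset\{1,\dots,m\}$ with $|S|=k$ and $|I|\ge sm$ such that*
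$$\#\{j\in S:\rho_{ij}<s\}\le2k\Big(\frac k{4sm}\Big)^{s^2/4}\qquad(i\in I).\tag{6}$$

*Proof.* Write $\rho_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_j\in\mathbb R^m$. By (A), some row of $\Sigma$ has mean absolute entry at least $\delta$. Change signs to make that row nonnegative. Then $\bar v=m^{-1}\sum_jv_j$ satisfies $|\bar v|\ge\delta$. The numbers $\langle v_j,\bar v\rangle$ are at most one and have average $|\bar v|^2\ge8s$. Hence
$$J=\{j:\langle v_j,\bar v\rangle\ge4s\}\quad\text{satisfies}\quad|J|\ge4sm.$$

Define $\tau>0$ by $e^{2\tau}=4sm/k$. The function
$$\Psi(y)=\log\sum_{j\in J}e^{\langle y,v_j\rangle}-\frac{|y|^2}{2\tau}$$
tends to $-\infty$ at infinity, so it has a global maximizer $y_*$. Let $w_j\propto e^{\langle y_*,v_j\rangle}$ be probability weights on $J$, and put $b=\sum_jw_jv_j$. Stationarity gives $y_*=\tau b$. Thus $|y_*|\le\tau$ and
$$w_j\le e^{2\tau}/|J|\le1/k.$$
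The inequality $\Psi(y_*+h)\le\Psi(y_*)$ reads
$$\sum_{j\in J}w_je^{\langle h,v_j-b\rangle}\le e^{|h|^2/(2\tau)}\qquad(h\in\mathbb R^m).\tag{7}$$

The numbers $\langle v_i,b\rangle$ are at most one and have average $\langle\bar v,b\rangle\ge4s$. So $I_0=\{i:\langle v_i,b\rangle\ge2s\}$ has at least $2sm$ elements. If $i\in I_0$ and $\rho_{ij}<s$, then $\langle v_i,b-v_j\rangle>s$. Taking $h=-\tau sv_i$ in (7) gives
$$\sum_{j\in J:\,\rho_{ij}<s}w_j\le e^{-\tau s^2/2}\qquad(i\in I_0).$$

The vector $(kw_j)$ has entries in $[0,1]$ summing to $k$, so it is a convex combination of indicators of $k$-element subsets of $J$. At least one such subset $S$ therefore satisfies
$$\sum_{i\in I_0}\#\{j\in S:\rho_{ij}<s\}\le|I_0|\,ke^{-\tau s^2/2}.$$
By Markov's inequality, (6) holds for at least half of $I_0$. □

**Theorem 1.** *For every $\delta\in(0,1)$ there are $\eta>0$ and $q_0>0$ with the following property. If $0<q<q_0$ and $\Sigma$ satisfies (A) and (B), then*
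$$F_q(\Sigma)\ge(1+\eta)q.$$
*The bound is achieved by a mean vector whose nonzero entries have at most two absolute values, both at most $3\sqrt{2L}$.*

*Proof.* Use the means (4), with $S$ and $I$ from Lemma 3. For our choice of $k$, the right side of (6) is $O(mq^{\alpha+2\beta})=o(k_0)$. Put
$$\epsilon=u^{-2},\qquad t_0=s/8,\qquad\bar u=(1+\alpha)u,$$
and define $c_1<c_2$ by $M(c_1)=k+k_0$ and $M(c_2)=k_0$. Lemma 1 gives
$$c_1/u\to\sqrt{1+\alpha},\qquad c_2/u\to\sqrt{1+\alpha+\beta}.\tag{8}$$
For small $q$ we therefore have $u<c_1<c_2-3$, $c_2+2\le\bar u$ and $u_q>(1-s/4)u$. By (5), we also have
$$M(c+\epsilon)\le(1-2\epsilon)M(c)\qquad(c\ge u_q).\tag{9}$$

*Step 1: conditioning on one null.* Fix $i\in\mathcal H_0$ and a sign $\varsigma\in\{-1,1\}$. As in Fithian and Lei [2022], we condition on regression residuals,
$$\xi_j=T_j-\theta_j-\rho_{ij}T_i.$$
The vector $\xi$ is independent of $T_i$, and its law does not depend on $\mu$. With $r_j=-\varsigma\rho_{ij}$, setting $T_i=\varsigma x$ gives
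$$T_j=\theta_j(\mu)-r_jx+\xi_j.$$
Let $f(x,\mu)$ be the value of $\mathbf 1\{i\text{ is rejected}\}/(R\vee1)$ at this data vector, and set
$$K_{i,\varsigma}(\xi)=\int_{\mu_-}^{\mu_+}\!\int_0^\infty f(x,\mu)\phi(x)\,dx\,d\mu.$$
Then
$$\int_{\mu_-}^{\mu_+}\mathrm{FDR}_{\boldsymbol\theta(\mu),\Sigma}\,d\mu=\sum_{i\in\mathcal H_0}\sum_{\varsigma=\pm1}\mathbb E\,K_{i,\varsigma}(\xi).\tag{10}$$

Define the exceptional set
$$B=\{j:|\xi_j|>su/8\}\cup\{j:|\rho_{ij}|>1-\delta\},$$
which contains $i$. Each $\xi_j$ is centered normal with variance at most one. So (5) and (B) give $\mathbb E|B|\le m(q^{s^2/64}+q^\delta)$. Since $\alpha+\beta<s^2/64<\delta$, Markov's inequality shows that
$$|B|\le\epsilon k_0\tag{11}$$
with probability $1-o(1)$, uniformly in $i$. In Steps 2–4 we fix a vector $\xi$ satisfying (11).

*Step 2: a monotone approximation to the count.* Define
$$\widetilde N(x,\mu,c)=k_0+\#\{j\in S:r_j<s/4\}+\#\{j\in S:r_j\ge s/4,\ \mu-r_jx+\xi_j\ge c\}.$$
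We claim that
$$|N(c)-\widetilde N(x,\mu,c)|\le\epsilon k_0\qquad\big(0\le x\le\bar u,\ \ \mu_-\le\mu\le\mu_+,\ \ u_q\le c\le\bar u\big).\tag{12}$$
By (11), it suffices to check that every $j\notin B$ contributes equally to both counts.

- If $j\in S_0$, then $T_j\ge3u-\bar u-su/8\ge\bar u$, so both counts include $j$.
- If $j\in S$ and $r_j<s/4$, then $T_j\ge\mu_--s\bar u/4-su/8\ge\bar u$, so both include $j$.
- If $j\in S$ and $r_j\ge s/4$, then $T_j\ge\mu_--\bar u-su/8>0$, so $|T_j|\ge c$ is equivalent to $T_j\ge c$.
- If $j\in\mathcal H_0$, then $|T_j|\le(1-\delta)\bar u+su/8<u_q$, so neither includes $j$.

*Step 3: integration along a line.* Fix $t\in\{0,t_0\}$ and $\zeta\in\mathbb R$. Along the line $\mu=\zeta+tx$, write
$$n(x,c)=\widetilde N(x,\zeta+tx,c).$$
The varying terms of $n$ are indicators of $\zeta+\xi_j-(r_j-t)x\ge c$, where $r_j-t\ge t_0$. Hence $n$ is nonincreasing in $x$, and
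$$n(x,c)\le n(x-\epsilon/t_0,\,c+\epsilon).\tag{13}$$

Call $x$ *feasible* if $n(x,c)\ge M(c)+\epsilon k_0$ for some $c\in[u_q,x]$. No $x\le c_1$ is feasible, because $n\le k+k_0$. Every $x\ge c_2+\epsilon$ is feasible, by (9) and $n\ge k_0$. Therefore
$$x_*=\sup\{x:x\text{ is not feasible}\}\in[c_1,c_2+\epsilon].$$
Call the intercept $\zeta$ *admissible* if
$$\mu_-\le\zeta+tx_*\quad\text{and}\quad\zeta+t(x_*+1)\le\mu_+.\tag{14}$$

Suppose that $\zeta$ is admissible and $x\in[x_*+\epsilon/t_0,\,x_*+1]$. Then (12) applies at $\mu=\zeta+tx$. Since $x$ is feasible, Lemma 2(i) shows that $i$ is rejected.

To bound $R$, choose an infeasible $x_0\in(x_*-\epsilon,x_*]$. For $u_q\le c\le x_*-2\epsilon$, we obtain
$$N(c)\le n(x,c)+\epsilon k_0\le n(x_0,c+\epsilon)+\epsilon k_0<M(c+\epsilon)+2\epsilon k_0\le M(c).$$
The second inequality uses (13) and monotonicity. The third uses the infeasibility of $x_0$, and the last uses (9) and $k_0\le M(c)$. Lemma 2(ii) now gives $R<M(x_*-2\epsilon)$. Consequently,
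$$\int_{x_*}^{x_*+1}f(x,\zeta+tx)\phi(x)\,dx\ge\frac q{2m}\,\frac{p(x_*+\epsilon/t_0)-p(x_*+1)}{p(x_*-2\epsilon)}=\{1-o(1)\}\frac q{2m},\tag{15}$$
where the last step follows from (5), uniformly for $u\le x_*\le\bar u$.

The substitution $\mu=\zeta+tx$ has Jacobian one. Thus, if every intercept in an interval of length $\ell$ is admissible, then
$$K_{i,\varsigma}(\xi)\ge\{1-o(1)\}\frac{q\ell}{2m}.\tag{16}$$

*Step 4: counting admissible lines.* For $t=0$, every $\zeta\in[\mu_-,\mu_+]$ is admissible. So (16) always holds with $\ell=\mu_+-\mu_-$.

Now suppose that $i\in I$ and $\varsigma=-1$, so that $r_j=\rho_{ij}$. We show that, for $t=t_0$, every intercept in the longer interval
$$\big[\mu_--t_0(c_2-1),\ \ \mu_+-t_0(c_1+2)\big]\tag{17}$$
is admissible.

The first inequality in (14) is immediate if $\zeta\ge\mu_-$. Otherwise, take $x=c_2-1\ge u$. Every $j\in S\setminus B$ with $r_j\ge s$ satisfies
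$$\zeta+\xi_j-(r_j-t_0)x\le\Big(1+\frac s2+\frac s8-\frac{7s}8\Big)u<u_q.$$
By (6) and (11), for all $c\in[u_q,x]$,
$$n(x,c)\le\{1+o(1)\}k_0<M(c_2-1)\le M(c).$$
Thus $x_*\ge c_2-1$, and the first inequality follows from (17).

The second inequality in (14) is immediate if $\zeta\le11u/4$, since $t_0\le1/64$. Otherwise, for $c_1+1\le x\le\bar u$ and $j\in S\setminus B$,
$$\zeta+\xi_j-(r_j-t_0)x\ge\frac{11u}4-\frac u{64}-\bar u\ge\bar u.$$
By (9) and (11),
$$n(x,c_1+1)\ge k+k_0-\epsilon k_0\ge M(c_1+1)+\epsilon k_0.$$
All these $x$ are feasible, so $x_*\le c_1+1$. The second inequality again follows from (17).

For these pairs $(i,\varsigma)$, therefore, (16) holds with $\ell=\mu_+-\mu_-+t_0(c_2-c_1-3)$.

*Step 5: summation.* We have $|\mathcal H_0|=\{1-o(1)\}m$ and $|I\cap\mathcal H_0|\ge\{s-o(1)\}m$. Also $K_{i,\varsigma}\ge0$ when (11) fails. Substituting into (10) gives
$$\frac1{\mu_+-\mu_-}\int_{\mu_-}^{\mu_+}\frac{\mathrm{FDR}_{\boldsymbol\theta(\mu),\Sigma}}q\,d\mu\ge1+\frac s2\cdot\frac{t_0(c_2-c_1-3)}{\mu_+-\mu_-}-o(1).$$
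By (8), $c_2-c_1-3\ge\beta u/3$ for small $q$, while $\mu_+-\mu_-\le2u$. The right side is thus at least $1+s^2\beta/96-o(1)$. For small $q$, some $\mu$ therefore gives the claimed bound with $\eta=s^2\beta/100$. □

**Remark 1** (Both conditions are needed). The identity matrix satisfies (B) when $m\ge q^{-\delta}$, and BH controls the FDR under independence. The matrix of all ones satisfies (A). There the nulls share one uniform p-value $U$, and $\mathrm{FDP}\le\min(1,\pi_0q/U)\mathbf 1\{U\le q\}$ with $\pi_0=|\mathcal H_0|/m$. Hence
$$\mathrm{FDR}\le\pi_0q\{1+\log(1/\pi_0)\}\le q.$$
This calculation is an instance of the linking argument of Su [2018]; see also Lyu and Wang [2026, Section 6.1].

## 3 Lower bound for matrices with a common-factor block

### 3.1 Construction

Fix $\delta\in(0,1/2)$. In this section, all constants depend only on $\delta$. Suppose that there are a set $G$ of $\omega m$ indices, a number $a\in[\delta,1-\delta]$ and loadings $(a_i)_{i\in G}$ such that
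$$\rho_{ij}=a_ia_j\quad(i\ne j\in G),\qquad|a_i-a|\le\frac2{\sqrt L},\qquad\omega\ge\frac1{2\sqrt L},\qquad m\ge q^{-1/\delta^2}.\tag{18}$$
The other entries of $\Sigma$ are unrestricted. For small $q$ we can write
$$T_i=\theta_i+a_iZ+\sigma_i\varepsilon_i,\qquad\sigma_i=\sqrt{1-a_i^2}\qquad(i\in G),$$
with independent standard normal $Z$ and $\varepsilon_i$. Generate the remaining coordinates from their conditional law given $(T_i)_{i\in G}$, using fresh noise. Then $(Z,T)$ is jointly Gaussian.

Following the idea of Lei [2026a], we choose signals that keep the BH cutoff near $Z/a$. Lei's signals have loading $-1$ and no residual noise, whereas ours must use the given loadings. Put
$$\sigma^2=1-a^2,\qquad\kappa=1-\frac{\sigma^2}{(1+a^2)^2}=\frac{a^2(3+a^2)}{(1+a^2)^2}.$$
Since $a^2+a^4<2$, we have $a^2<\kappa<1$. Let $y_1<y_2$ trisect the interval $[\kappa^{-1/2},a^{-1}]$. By compactness, there is $\gamma=\gamma(\delta)>0$ with
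$$\kappa y_1^2\ge1+\gamma,\qquad a^2y_2^2\le1-\gamma,\qquad y_2-y_1\ge\gamma.\tag{19}$$

For each integer $\ell\in[y_1u,y_2u]$, choose a group $S_\ell\subset G$, with the groups disjoint and
$$|S_\ell|=\Big\lceil\frac mq\,e^{-\kappa\ell^2/2}\Big\rceil,\qquad\theta_j=-(1+a^2)\kappa\ell\quad(j\in S_\ell).\tag{20}$$
All other means are zero. The number inside the ceiling lies between $1$ and $mq^\gamma$, and there are $O(u)$ groups. For small $q$ they therefore occupy at most half of $G$.

### 3.2 Proof of the lower bound

The reason for (20) is the following inequality. Define
$$v_\ell(z,c)=c+az-(1+a^2)\kappa\ell,\qquad E_\ell(z,c)=c^2-\frac{(v_\ell(z,c))_+^2}{\sigma^2}-\kappa\ell^2.$$

**Lemma 4.** *For $c\ge0$,*
$$E_\ell(z,c)\le-\kappa(c-\ell)^2-\frac{2ac(z-ac)}{1+a^2}.\tag{21}$$
*If $v_\ell(z,c)\ge0$, the two sides differ by $\Delta^2/\sigma^2$, where*
$$\Delta=v_\ell(z,c)-\frac{\sigma^2c}{1+a^2}=(1+a^2)\kappa(c-\ell)+a(z-ac).$$

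*Proof.* For $\tau\ge0$ we have $v_+^2/\sigma^2\ge2\tau v-\sigma^2\tau^2$. When $v\ge0$, the difference is $(v-\sigma^2\tau)^2/\sigma^2$. Take $v=v_\ell(z,c)$ and $\tau=c/(1+a^2)$, and substitute
$$2\tau v=2c^2+2a\tau(z-ac)-2\kappa c\ell,\qquad\sigma^2\tau^2=(1-\kappa)c^2.\qquad\square$$

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are $C,q_0>0$ such that, for $0<q<q_0$, every correlation matrix satisfying (18) has*
$$F_q(\Sigma)\ge C^{-1}\omega\,q\sqrt L.$$

*Proof.* Use the means (20). Condition on $Z=z=ay$, where $y\in[y_1u,y_2u]$. Until the last paragraph, probabilities and expectations are conditional, and all estimates are uniform in $y$.

Let $N_\ell(c)=\#\{j\in S_\ell:T_j\le-c\}$. Then
$$\mathbb EN_\ell(c)=\sum_{j\in S_\ell}\overline\Phi\Big(\frac{c+a_jz-(1+a^2)\kappa\ell}{\sigma_j}\Big).$$
For $u_q\le c\le u/\delta$, each argument is $O(u)$ and differs from $v_\ell(z,c)/\sigma$ by $O(1)$. By (5) and (20),
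$$\frac{\mathbb EN_\ell(c)}{M(c)}=\exp\Big\{\frac12E_\ell(z,c)+O(u)\Big\}.\tag{22}$$

Let $D\ge1$ be a constant and put $c_\pm=y\pm D$. For small $q$, we have $u\le c_-<c_+\le u/\delta$. If $u_q\le c\le c_-$, then $z-ac\ge aD$, so (21) gives
$$E_\ell(z,c)\le-\delta^2Du/2\quad\text{for every }\ell.$$
Choose a group index $\ell_0$ with $|\ell_0-y|\le1$. At $c=c_+$ and $\ell=\ell_0$ we have $\Delta=O(D)$, and hence $v_{\ell_0}(z,c_+)>0$ for small $q$. Lemma 4 gives
$$E_{\ell_0}(z,c_+)=\frac{2a^2c_+D}{1+a^2}-O(D^2)\ge\delta^2Du/2.$$
The error constant in (22) does not depend on $D$. We may thus fix $D=D(\delta)$ so that, for small $q$,
$$\mathbb EN_\ell(c)\le e^{-u}M(c)\quad(u_q\le c\le c_-,\ \text{all }\ell),\qquad\mathbb EN_{\ell_0}(c_+)\ge e^uM(c_+).\tag{23}$$

*Exceedances suffice at $c_+$.* By (19), $y_2^2\le\delta^{-2}-\gamma$. So (18) gives
$$m\,p(c_+)\ge q^{-\gamma+o(1)}.\tag{24}$$
The count $N_{\ell_0}(c_+)$ is a sum of independent indicators. Chebyshev's inequality and (23) show that $N(c_+)\ge M(c_+)$ with probability $1-o(1)$.

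*Exceedances do not suffice below $c_-$.* Any index counted by $N(c)$ but by none of the $N_\ell(c)$ has $|T_j-\theta_j|\ge c$. For any $r\in[0,1]$,
$$(c-rz)^2=(1-r^2)(c^2-z^2)+(rc-z)^2.\tag{25}$$
By (19), $0<z\le\sqrt{1-\gamma}\,u<u_q$. Apply (5) and (25) with $r=|\mathrm{Corr}(T_j,Z)|$. For every $j$ and every $c\ge u_q$, this gives
$$\mathbb P(|T_j-\theta_j|\ge c)\le e^{-(c^2-z^2)/2};$$
when $r=1$ the probability is zero. Since $qe^{z^2/2}\le q^\gamma$, combining this bound with (23) yields
$$\frac{\mathbb EN(c)}{M(c)}=O(uq^\gamma+ue^{-u})\qquad(u_q\le c\le c_-).$$
Divide $[u_q,c_-]$ into $O(u^2)$ intervals of length at most $1/u$. On each interval, $N$ is largest at the left endpoint, and $M$ varies by a bounded factor. Markov's inequality and a union bound show that $N<M$ throughout $[u_q,c_-]$ with probability $1-o(1)$.

By Lemma 2, with probability $1-o(1)$ we therefore have $R\ge1$ and
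$$\hat c:=p^{-1}(qR/m)\in[c_-,c_+].\tag{26}$$

*False rejections.* Let $N^0(c)$ count the nulls $i\in G$ with $T_i\ge c$. For $c\in[c_-,c_+]$ and $i\in G$, we have $|a_ic-z|=O(1)$. Hence (25) gives
$$\frac{(c-a_iz)^2}{\sigma_i^2}=c^2-z^2+O(1).$$
There are at least $\omega m/2$ such nulls, so (5) implies
$$\mathbb EN^0(c)\ge C_1^{-1}\omega\,m\,p(c)e^{z^2/2}.$$
By (24), this is at least $q^{-\gamma/2}$ for small $q$. Apply Chebyshev's inequality on a grid of $O(u)$ points with mesh at most $1/u$, and use monotonicity between grid points. With probability $1-o(1)$,
$$N^0(c)\ge C_2^{-1}\omega\,m\,p(c)e^{z^2/2}\quad\text{for all }c\in[c_-,c_+].\tag{27}$$

On the intersection of (26) and (27),
$$\mathrm{FDP}\ge\frac{N^0(\hat c)}{M(\hat c)}\ge C_2^{-1}\omega qe^{z^2/2}.$$
This intersection has conditional probability at least $1/2$ for small $q$. Integrating over $Z$ gives
$$\mathrm{FDR}\ge\frac{\omega q}{2C_2}\int_{ay_1u}^{ay_2u}e^{z^2/2}\phi(z)\,dz\ge\frac{\delta\gamma}{2C_2\sqrt{2\pi}}\;\omega qu.\qquad\square$$

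## 4 Upper bound for a class of common-factor models

Lei [2026a] bounds the contribution of each null at the threshold least favorable for that null. Nulls with different loadings have different least favorable thresholds, and BH uses only one. The next theorem exploits this. For loadings in $\mathbb R^d$, define $Q$ by (2) using the Euclidean norm.

**Theorem 3.** *Fix $d\ge1$ and $\delta\in(0,1)$. Let*
$$T_i=\theta_i+\langle a_i,Z\rangle+\sqrt{1-|a_i|^2}\,\varepsilon_i,\qquad|a_i|\le1-\delta,$$
*where $Z\sim N_d(0,I)$ and the standard normal variables $\varepsilon_i$ are all independent. There are $C,q_0>0$, depending only on $d$ and $\delta$, such that, for $0<q<q_0$ and every $m$,*
$$F_q(\Sigma)\le Cq\,L^{d/2}Q(1/\sqrt L).$$

*Proof.* For $i\in\mathcal H_0$, let $R_i$ be the rejection count when $P_i$ is replaced by zero. We use the standard leave-one-out identity [see Lei, 2026a, proof of Theorem 2]
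$$\mathrm{FDP}=\sum_{i\in\mathcal H_0}\frac{\mathbf 1\{P_i\le qR_i/m\}}{R_i}.$$
To replace all the $R_i$ by one variable, define
$$R^+=\max\big\{1\le k\le m:\ 1+\#\{j:P_j\le qk/m\}\ge k\big\}.$$
On the event $\{P_i>q\}$, we have $R_i=R^+$.

Let $A=\{z:|z|\le u+\sqrt d\}$. Gaussian concentration gives $\mathbb P(Z\notin A)\le e^{-u^2/2}=q$. Write $G_{i,z}(t)=\mathbb P(P_i\le t\mid Z=z)$. For small $q$ and $z\in A$, we have $|\langle a_i,z\rangle|\le u_q-1$. Hence $G_{i,z}(q)\le p(1)<1/2$.

Given $Z$, the variables $P_i$ and $R_i$ are independent. Therefore, for $z\in A$,
$$\begin{aligned}
\mathbb E\Big[\frac{\mathbf 1\{P_i\le qR_i/m\}}{R_i}\,\Big|\,Z=z\Big]
&=\mathbb E\Big[\frac{G_{i,z}(qR_i/m)}{R_i}\,\Big|\,Z=z\Big]\\
&\le2\,\mathbb E\Big[\frac{G_{i,z}(qR_i/m)}{R_i}\mathbf 1\{P_i>q\}\,\Big|\,Z=z\Big]\\
&\le2\,\mathbb E\Big[\frac{G_{i,z}(qR^+/m)}{R^+}\,\Big|\,Z=z\Big].
\end{aligned}$$
Since $R^+$ does not depend on $i$, we can sum before taking the supremum:
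$$\mathbb E(\mathrm{FDP}\mid Z=z)\le2q\sup_{c\ge u_q}\frac1m\sum_{i\in\mathcal H_0}\frac{G_{i,z}(p(c))}{p(c)}\qquad(z\in A).\tag{28}$$

Let $\phi_d$ be the density of $Z$. For a null $i$, the law of $Z$ given $T_i=x$ is $N(xa_i,\,I-a_ia_i^\top)$. This covariance is at most $I$ and has determinant at least $\delta$. The conditional density is thus at most $\delta^{-1/2}\phi_d(z-xa_i)$, and Bayes' formula gives
$$\phi_d(z)G_{i,z}(p(c))\le\delta^{-1/2}\int_{|x|\ge c}\phi_d(z-xa_i)\phi(x)\,dx.\tag{29}$$

Partition $\mathbb R^d$ into congruent cubes of diameter one. Each cube contains at most $mQ(1/|x|)$ of the points $z-xa_i$, counted with multiplicity. The suprema of $\phi_d$ over the cubes have a finite sum $C_d$. For small $q$ and $|x|\ge u_q\ge\sqrt L$, it follows that
$$\frac1m\sum_i\phi_d(z-xa_i)\le C_dQ(1/\sqrt L).\tag{30}$$

Combining (28)–(30) and integrating over $A$ gives
$$\mathrm{FDR}\le q+2q\,\delta^{-1/2}C_d\,\mathrm{vol}(A)\,Q(1/\sqrt L).$$
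We have $\mathrm{vol}(A)=O(L^{d/2})$. The unit ball is covered by $O(L^{d/2})$ balls of radius $1/\sqrt L$, so $L^{d/2}Q(1/\sqrt L)$ is bounded below. The first term can therefore be absorbed into the second. □

For one factor, the upper and lower bounds match.

**Corollary 1.** *For every $\delta\in(0,1/2)$ there are $C,q_0>0$ with the following property. Let $0<q<q_0$ and $m\ge q^{-1/\delta^2}$. Suppose that $\rho_{ij}=a_ia_j$ for $i\ne j$, with $\delta\le|a_i|\le1-\delta$. Then*
$$C^{-1}q\sqrt L\,Q(1/\sqrt L)\le F_q(\Sigma)\le Cq\sqrt L\,Q(1/\sqrt L).$$

*Proof.* The upper bound is Theorem 3. For the lower bound, let $G$ index the loadings in an interval attaining $Q(1/\sqrt L)$. Covering $[-1,1]$ by such intervals shows that $|G|/m\ge1/(2\sqrt L)$. Let $a$ be one of these loadings. Negating all loadings leaves $\Sigma$ unchanged, so we may assume $a>0$. Then (18) holds with $\omega=Q(1/\sqrt L)$, and Theorem 2 applies. □

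**Corollary 2.** *Let $\Sigma_m$ be one-factor matrices with absolute loadings in $[\delta,1-\delta]$, whose empirical loading distributions converge weakly to $\nu$. Put*
$$\Lambda(q)=\limsup_{m\to\infty}F_q(\Sigma_m)/q.$$
*As $q\downarrow0$, the following hold, and they also hold if $\Lambda$ is defined by the lower limit.*

1. *$\liminf\Lambda(q)>1$ for every $\nu$.*
2. *$\Lambda(q)=O(1)$ if and only if $\nu$ has a bounded density.*
3. *$\Lambda(q)\asymp\sqrt L$ if $\nu$ has an atom, and $\Lambda(q)=o(\sqrt L)$ otherwise.*
4. *If $0<\gamma<1/2$ and $\nu$ has density proportional to $(a-\delta)^{-2\gamma}$ on $(\delta,1-\delta)$, then $\Lambda(q)\asymp L^\gamma$.*

*Proof.* For large $m$, conditions (A) and (B) hold with $\delta^4$ in place of $\delta$. Theorem 1 gives the first claim.

Let $Q_m$ be the function (2) for $\Sigma_m$, and let $Q_\nu(h)=\sup_b\nu([b-h,b+h])$. For fixed $h$, convergence in the Lévy metric gives
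$$Q_\nu(h/2)-o(1)\le Q_m(h)\le Q_\nu(2h)+o(1)\qquad(m\to\infty).$$
Since $Q_\nu(2h)\le2Q_\nu(h)$, Corollary 1 yields
$$\Lambda(q)\asymp\sqrt L\,Q_\nu(1/\sqrt L)$$
for either definition of $\Lambda$. Now $Q_\nu(h)=O(h)$ as $h\downarrow0$ exactly when the distribution function of $\nu$ is Lipschitz. Also, $Q_\nu(h)$ decreases to the largest point mass of $\nu$. For the density in the last claim, $Q_\nu(h)\asymp h^{1-2\gamma}$. □

**Remark 2** (The order in Theorem 1 is optimal). Take $m\ge q^{-1/256}$ equally spaced loadings in $[1/4,3/4]$. Conditions (A) and (B) hold with $\delta=1/256$, and $Q(h)\le4h+1/m$. Theorems 1 and 3 give
$$(1+\eta)q\le F_q(\Sigma)\le Cq$$
for small $q$, with absolute constants. So no diverging factor can replace $1+\eta$ in Theorem 1.

## 5 Discussion

The two failures of BH found by Dobriban and Lei have different scope. Exceeding the nominal level is a general consequence of strong correlation: at small levels it occurs, for suitable means, under every matrix satisfying (A) and (B). Within that class, no check on the covariance alone can certify level-$q$ control.

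Unbounded inflation is more special. In the one-factor class of Corollary 1, it requires the loadings to cluster at scale $1/\sqrt L$. For example, suppose that treatment groups of sizes $n_i$ are compared with one control group of size $n_0$, under a known common variance. The loadings are then $\sqrt{n_i/(n_i+n_0)}$. Under the conditions of Corollary 1, the order of the worst-case FDR can be read from the distribution of the group sizes.

These are worst-case statements for small $q$. The constant $\eta$ in our proof has order $\delta^{12}$, and we make no numerical claim at conventional levels such as $q=0.05$. The unfavorable means depend on both $q$ and $\Sigma$, and their signs are aligned with the correlation structure. The results therefore do not conflict with simulations in which BH behaves well with randomly placed signals.

Two cases are not resolved here. Condition (B) fails when a fixed fraction of the statistics are near-duplicates of one another, as for a smooth random field sampled finely on a fixed domain. With two or more factors, Theorem 3 gives a sufficient condition for bounded inflation, but we have not proved a matching lower bound.

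## Acknowledgments and disclosure

This paper was written by Claude, an AI system developed by Anthropic. None of the proofs relies on numerical computation.
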